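# Shrinking the Sample Size: The Complexity of Empirical Risk Minimization on Nested Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sample size methods minimize an empirical risk with $N$ samples through its restrictions to the first $n$ samples, paying $n$ for each gradient. We determine the complexity of this form of data access and show that it depends on whether $n$ may decrease. For smooth convex losses and condition number $\kappa\ge\sqrt N$, every method whose sample size only grows has cost $\Omega(N\sqrt\kappa)$. In particular, the accelerated method of Mokhtari and Ribeiro is optimal in this class. If the sample size may decrease, gradients of the nested risks suffice to attain cost $\tilde O(N+\sqrt{N\kappa})$, which matches the optimal complexity with random access to individual samples. With $r$ decreases, the complexity is $N+\sqrt{N\kappa}+\sqrt\kappa\min\{N,\kappa/r^2\}$ up to a subpolynomial factor, once $r$ exceeds that factor. For statistical accuracy $N^{-1/2}$, a single decrease lowers the cost from $\Theta(N^{5/4})$ to $N+o(N)$.

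## 1. Introduction

Consider an empirical risk minimization (ERM) problem with $N$ smooth convex losses and condition number $\kappa$. Up to logarithmic factors, accelerated gradient descent (AGD) solves it with $N\sqrt\kappa$ evaluations of individual gradients [14]. Accelerated incremental methods need only $N+\sqrt{N\kappa}$ evaluations [4, 9], which is optimal [19]. They obtain this gain by drawing individual samples from anywhere in the training set.

Adaptive sample size methods offer another source of cheap gradients, namely the risks of the first $n\le N$ samples. Mokhtari and Ribeiro [11] repeatedly double $n$ and solve each problem to its statistical accuracy $V_n=O(n^{-\alpha})$, where $\alpha\in[1/2,1]$. Their method Ada AGD uses only gradients of these nested risks and costs $O(N^{1+\alpha/2})$. Their method Ada SVRG also draws individual samples and costs $O(N)$. We ask where this polynomial gap comes from. Are nested risks too weak a source of information, or is the gap the price of never letting the sample size go down?

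We show that the second explanation is the right one. Call a decrease of the sample size a *drop*. Without drops, no method improves on Ada AGD by more than a constant factor. With drops, nested risks are as useful as random access, up to logarithms and for every condition number. We also find the trade-off between cost and the number of drops. It has a threshold at $\alpha=2/3$. Below this value a constant number of drops gives cost $O(N)$, and above it polynomially many drops are needed.

**Related work.** Growing sample schedules are analyzed in [3, 11, 15]. Schedules that can also decrease appear in [8], and multilevel methods on nested subsamples appear in [2, 10, 20]. To our knowledge, these works give neither the accelerated finite sum rate for nested risks nor a separation between growing and general schedules. Full batch methods are known to be suboptimal for nonsmooth losses [1]. The $N\sqrt\kappa$ lower bound of [19] concerns deterministic methods on adversarial data, and does not cover randomized methods on i.i.d. samples.

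The closest work to our upper bound is that of Jin, Karmarkar, Sidford and Wang [5]. They solve proximal subproblems accurately and perturb the solutions, so that one pool of $\tilde O(m)$ samples can be reused alongside $\tilde O(\sqrt{\kappa/m})$ full gradients. Charging each of $\sqrt\kappa$ sequential steps at the pool size gives $N\sqrt{\kappa/m}+m\sqrt\kappa\ge N^{2/3}\sqrt\kappa$. We reach $\sqrt{N\kappa}$ by reusing samples at all scales within one ordering. The reuse principle is theirs, and the random rounding through which we apply it goes back to Saks and Zhou [16]. We also use gradient-corrected surrogates [6, 7, 13, 18], a stability argument in the style of [17], and accelerated proximal point iterations [4, 9, 12]. Our lower bounds build on randomly rotated chains [19] and randomly available links [21].

## 2. Problem Formulation

Given samples $z_1,\dots,z_N$ and a loss $f(w,z)$ with $w\in\mathbb R^p$, define
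$$L_n(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad R_N(w)=L_N(w)+\frac\mu2\|w\|^2,$$
where $0<\mu\le1$ and $\kappa=1/\mu$. For any function $G$, write $\Delta_G(w)=G(w)-\min G$.

**Assumption 1.** Each $f(\cdot,z)$ is convex with a $1$-Lipschitz gradient. The sequence $z_1,\dots,z_N$ is exchangeable.

This assumption holds throughout. It covers i.i.d. samples, as well as any fixed training set that has been shuffled once.

A *query* $(n,w)$ has size and cost $n$. It returns $L_k(w)$ and $\nabla L_k(w)$ for all $k\le n$, which are the running averages formed while computing $\nabla L_n(w)$. A method is any randomized procedure that accesses the data through queries. It is *plain* if it uses only $\nabla L_n(w)$ from each answer, as Ada AGD does. A *drop* is a query of smaller size than the preceding query. Bounds on cost and drops must hold in every run.

For the results on statistical accuracy we add the conditions of [11].

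**Assumption 2.** The samples are i.i.d., and $L(w)=\mathbb E f(w,z)$ has a minimizer of norm at most $2$. For fixed $\alpha\in[1/2,1]$ and $c,\gamma>0$, we have $\mu=cV_N$ and
$$\mathbb E\sup_{w\in\mathbb R^p}|L(w)-L_n(w)|\le V_n:=\gamma n^{-\alpha}\qquad(1\le n\le N).$$

Below, $C$ and $c_0$ denote sufficiently large and sufficiently small positive universal constants.

## 3. Cyclic Sample Size Methods

Our scheme measures a gradient on a large set and then does most of its work on a smaller one. Its subproblems have the form
$$G(w)=\sum_{i=1}^N W_if_i(w)+\frac\lambda2\|w\|^2-v^Tw,\qquad W_i\ge0,\tag{1}$$
where the $f_i$ are the sample losses and additive constants are ignored. Given a point $x$ and multipliers $\zeta_i\ge0$, define the surrogate
$$\hat G(w)=G(w)+\sum_iW_i(\zeta_i-1)\big[f_i(w)-f_i(x)-\nabla f_i(x)^T(w-x)\big].\tag{2}$$
It has the form (1) with weights $W_i\zeta_i$, and $\nabla\hat G(x)=\nabla G(x)$. Forming it takes one gradient with the old weights and one with the new weights. The following proposition shows that minimizing it makes progress on $G$ in any dimension.

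**Proposition 1.** *Fix $G$ and $x$. Let the $\zeta_i\ge0$ be independent with mean one, and suppose that $W_i\zeta_i\le\eta\lambda$ with $\eta\le1$. Then the minimizer $\hat x$ of $\hat G$ satisfies $\mathbb E\Delta_G(\hat x)\le7\eta\,\Delta_G(x)$.*

*Proof.* See Section 6.1. ∎

To apply this result recursively, every small subsample must lie near the front of the training set. Moreover, $x$ must be independent of the multipliers, although the same samples are used many times. We meet the first requirement by sorting and the second by rounding.

**Sorting.** Fix integers $q$, $t\ge36q^{10}$ and $J\ge0$ with $t^J\le N$. Give each label $i\in\{1,\dots,N\}$ independent uniform digits $\omega_{i,1},\dots,\omega_{i,J}\in\{1,\dots,t\}$. Let $U_j$ be the set of labels whose first $j$ digits are at most $q$. Redraw all digits until
$$|U_j|\le N(3q/t)^j\qquad(1\le j\le J).\tag{3}$$
List the labels in the groups $U_J,\ U_{J-1}\setminus U_J,\dots,U_0\setminus U_1$, ordering each group lexicographically by digits. Let $f_i$ be the loss of the sample at the position of label $i$. Only labels are sorted, and the samples stay in place. For $0\le j<J$ and $1\le s\le q$, set
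$$\zeta_i^{j,s}=\begin{cases}1,&\omega_{i,j+1}<s,\\ t-s+1,&\omega_{i,j+1}=s,\\ 0,&\omega_{i,j+1}>s.\end{cases}$$
A problem at *level* $j$ has weights $W_i=N^{-1}\prod_{l<j}\zeta_i^{l,s_l}$. These weights are at most $t^j/N$ and vanish outside $U_j$. Its gradient therefore takes one query of size $|U_j|$.

**Rounding.** Put $\bar M=114N$ and $\theta=\bar M^{-3}$. A call with objective $G$ and starting point $x$ returns $x$ if $\nabla G(x)=0$. Otherwise it sets $h=\theta\|\nabla G(x)\|/\sqrt p$, draws a fresh uniform shift $\xi\in[0,1]$, and applies
$$u\mapsto h(\lfloor u/h+\xi\rfloor-\xi)$$
to each coordinate of its result. This moves the result by at most $\theta\|\nabla G(x)\|$.

Algorithm 1 states the scheme, with parameters
$$\lambda_0=\mu,\qquad\lambda_j=\mu+\frac{112\,t^j}{N}\ \ (j\ge1),\qquad\nu_j=\lambda_{j+1}-\lambda_j,\qquad T_j=\Big\lceil4\sqrt{\lambda_{j+1}/\lambda_j}\Big\rceil .$$

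> **Algorithm 1: Cyclic Sample Size Mechanism**
>
> Output $\mathrm{Accelerate}(0,R_N,0)$. Every call except this one rounds its result.
>
> **Accelerate**$(j,G,x)$, where $G$ has $\lambda=\lambda_j$:
> 1. If $j=J$, run AGD from $x$ for enough steps to guarantee that $\Delta_G$ shrinks by the factor $4^{-q}$, and return the result.
> 2. Otherwise repeat the following $q$ times, and then return $x$. Set $x_0=u_0=x$. For $k=0,\dots,T_j-1$, compute
> $$y_k=\frac{kx_k+2u_k}{k+2},\qquad x_{k+1}=\mathrm{Correct}\Big(j,\ G+\frac{\nu_j}2\|\cdot-y_k\|^2,\ y_k\Big),$$
> $$u_{k+1}=u_k-\frac{k+1}{2\nu_j}\nabla G(x_{k+1}).$$
> Set $x=x_{T_j}$.
>
> **Correct**$(j,G,x_0)$, where $G$ has $\lambda=\lambda_{j+1}$:
> 1. For $s=1,\dots,q$, form the surrogate $\hat G_s$ at $x_{s-1}$ with multipliers $\zeta^{j,s}$, and set $x_s=\mathrm{Accelerate}(j+1,\hat G_s,x_{s-1})$.
> 2. Return $x_q$.

## 4. Complexity Analysis

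We first count the queries at each level. Let $0<\epsilon<1$, $\Lambda=\log(8pN\kappa/\epsilon)$ and $q=\lceil C\Lambda\rceil$.

**Theorem 2.** *With probability at least $1-\epsilon$, the output $w$ of Algorithm 1 satisfies*
$$\Delta_{R_N}(w)\le\epsilon\,\Delta_{R_N}(0).\tag{4}$$
*The algorithm makes $O\big(q^{3j+2}\sqrt{1+\kappa t^{j+1}/N}\big)$ queries at each level $j<J$, and $O(q^{3J+1}\sqrt\kappa)$ queries at level $J$. It has a plain implementation in which each gradient at level $j$ costs at most $2N(3q^2/t)^j$.*

*Proof.* See Section 6.2. ∎

The loss of a power of $q$ per level does not accumulate in the total cost, because acceleration saves a factor $\sqrt t$ per level.

### 4.1 Cost and Number of Drops

Define
$$\mathcal C(r)=N+\sqrt{N\kappa}+\sqrt\kappa\,\min\{N,\kappa/r^2\},\qquad\Gamma=\Lambda^C\exp\big(C\sqrt{\log N\log\Lambda}\big),$$
where the minimum equals $N$ when $r=0$.

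**Theorem 3.** *Each of the following is attained by a method that satisfies (4) with probability at least $1-\epsilon$.*

*(a) The method is plain and has cost $O\big(\Lambda^7(N+\sqrt{N\kappa})\big)$.*

*(b) For a given $r\ge\Gamma$, it has at most $r$ drops and cost at most $\Gamma\,\mathcal C(r)$.*

*(c) For all $n$ simultaneously, it makes at most $\Gamma\sqrt{1+\kappa/n}$ queries of size at least $n$.*

*Proof.* See Section 6.3. ∎

Part (c) says that the $n$-th sample is read about $\sqrt{1+\kappa/n}$ times. Up to the factor $\Gamma$, a single run thus attains the trade-off of [5] for every pool size at once.

### 4.2 Lower Bounds

Say that a method *succeeds* if its output satisfies $\Delta_{R_N}(w)<\mu/32$. We give two distributions over problems, against methods with at most $S$ queries. In both, $p$ is polynomial in $\kappa$ and $S$, and $\Delta_{R_N}(0)\le4$. When the samples are i.i.d., $L$ has a minimizer of norm at most $2$.

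In the first family, a long computation can begin only after a large sample has been read.

**Proposition 4.** *Let $\kappa\ge C$ and $1\le m\le c_0\min\{N,\kappa^2\}$. There is a distribution over problems with i.i.d. samples and $\mathbb E\sup|L-L_n|\le3\mu\sqrt{m/n}$ for which the following holds. With probability at least $3/4$, any given method either does not succeed, or makes a query of size at least $c_0m$ followed by at least $c_0\sqrt\kappa$ further queries.*

*Proof.* See Section 6.4. ∎

In the second family, large samples and long computations must alternate.

**Proposition 5.** *Let $1\le m\le c_0\min\{N,\kappa\}$. There is a distribution over problems for which the following holds. With probability at least $3/4$, any given method either does not succeed, or makes at least $c_0\sqrt{\kappa/m}$ disjoint runs of at least $\sqrt m$ consecutive queries, each run beginning with a query of size greater than $m/100$. If $\kappa\le N$, the samples are i.i.d. and $\mathbb E\sup|L-L_n|\le2\sqrt{\mu/n}$.*

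*Proof.* See Section 6.5. ∎

**Theorem 6.** *Let $N$ be sufficiently large and $\kappa\ge\sqrt N$. Suppose that a method has at most $r\ge0$ drops and succeeds with probability at least $1/2$ on every problem with $\Delta_{R_N}(0)\le4$ and $p\le(N\kappa)^C$. Then its cost is $\Omega(\mathcal C(r))$. In particular, without drops its cost is $\Omega(N\sqrt\kappa)$.*

*Proof.* See Section 6.6. ∎

On this class, $\epsilon=\mu/200$ ensures success and gives $\Gamma=(N\kappa)^{o(1)}$. Theorem 3(b) is therefore tight up to $\Gamma$. Proposition 5 shows the same for Theorem 3(c) whenever $100n\le c_0\min\{N,\kappa\}$.

### 4.3 Reaching Statistical Accuracy

Both hard families can be made to satisfy Assumption 2. This gives the following answer to the question in the introduction.

**Theorem 7.** *Fix $\alpha\in[1/2,1]$, $c\ge64$ and $\gamma\ge4c$. Consider the problems that satisfy Assumption 2 with $p\le N^C$. The least worst-case cost of finding $w$ with $\Delta_{R_N}(w)\le V_N$, with probability at least $2/3$, behaves as follows as $N\to\infty$.*

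*(a) Without drops it is $\Theta(N^{1+\alpha/2})$, which Ada AGD attains.*

*(b) With unrestricted drops it is $\Theta(N)$ for $\alpha<1$, and between $\Omega(N)$ and $O(N\log^7N)$ for $\alpha=1$. Plain methods attain these upper bounds.*

*(c) For $\alpha<2/3$, cost $O(N)$ is attainable with $O(1)$ drops. For $\alpha=1/2$, cost $N+O(N^{11/12}\log^2N)$ is attainable with one drop and one query of size $N$.*

*(d) With at most $N^\rho$ drops, for fixed $\rho>0$, it is $N^{\max\{1,\,3\alpha/2-2\rho\}+o(1)}$.*

*The upper bounds hold for all fixed $c,\gamma>0$.*

*Proof.* See Section 6.7. ∎

## 5. Discussions

The polynomial gap between Ada AGD and incremental methods comes from the requirement that the sample size only grow. Three facts explain this.

**(i)** A large sample can reveal a direction whose use takes $\sqrt\kappa$ further steps. A growing schedule pays for the large sample at every one of them.

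**(ii)** A corrected small sample can carry out those steps, so that the $n$-th sample is needed only about $\sqrt{1+\kappa/n}$ times. Summing over $n$ gives $N+\sqrt{N\kappa}$.

**(iii)** The need for a large sample can recur. Each recurrence costs either a drop or a run of expensive queries, which produces the term $\kappa^{3/2}/r^2$.

These are oracle complexity results. We have not optimized the logarithms or tested the scheme numerically. We leave open the exact cost for $1\le r<\Gamma$ in general, and whether logarithms are necessary at $\alpha=1$. The upper bounds with few drops use running averages, and we do not know whether plain methods attain them.

## 6. Appendix

We use standard facts from [14]. If $G$ is $\lambda$-strongly convex and $M$-smooth with minimizer $x^*$, then
$$\frac\lambda2\|w-x^*\|^2\le\Delta_G(w),\qquad2\lambda\Delta_G(w)\le\|\nabla G(w)\|^2\le2M\Delta_G(w).$$
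Moreover, $k$ steps of AGD multiply $\Delta_G$ by at most $2(1-\sqrt{\lambda/M})^k$. Smoothness and the last displayed inequality give
$$\Delta_G(u)\le2\Delta_G(w)+M\|u-w\|^2.\tag{5}$$

### 6.1 Proof of Proposition 1

Let $x^*$ minimize $G$, let $d_i(w)=\nabla f_i(w)-\nabla f_i(x^*)$, and let $h_i(w)$ be the bracket in (2). Since $f_i$ is convex and $1$-smooth,
$$\|d_i(x)\|^2\le2\big[f_i(x)-f_i(x^*)-\nabla f_i(x^*)^T(x-x^*)\big].$$
Hence $\Phi:=\sum_iW_i\|d_i(x)\|^2\le2\Delta_G(x)$. The equation $\nabla\hat G(\hat x)=0$ reads
$$\sum_iW_i\zeta_id_i(\hat x)+\lambda(\hat x-x^*)=e,\qquad e:=\sum_iW_i(\zeta_i-1)d_i(x).$$
Independence and $W_i\mathbb E\zeta_i^2\le\eta\lambda$ give $\mathbb E\|e\|^2\le\eta\lambda\Phi$. Taking the inner product with $\hat x-x^*$ and using cocoercivity, we obtain
$$\sum_iW_i\zeta_i\|d_i(\hat x)\|^2\le e^T(\hat x-x^*)-\lambda\|\hat x-x^*\|^2\le\frac{\|e\|^2}{4\lambda}.$$
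As $\nabla h_i(\hat x)=d_i(\hat x)-d_i(x)$, Minkowski's inequality yields
$$\mathbb E\sum_iW_i\zeta_i\|\nabla h_i(\hat x)\|^2\le\Big(\tfrac12\sqrt{\eta\Phi}+\sqrt\Phi\Big)^2\le\tfrac94\Phi.\tag{6}$$

Let $\hat x^i$ be the minimizer after $\zeta_i$ is replaced by an independent copy $\zeta_i'$. The modified surrogate has gradient $W_i(\zeta_i'-\zeta_i)\nabla h_i(\hat x)$ at $\hat x$. Thus $\|\hat x^i-\hat x\|\le\eta\|\nabla h_i(\hat x)\|$. Also, $\hat x^i$ is independent of $\zeta_i$ and has the law of $\hat x$. Since $\mathbb E\hat G(\hat x)\le\mathbb E\hat G(x^*)=G(x^*)$,
$$\mathbb E\Delta_G(\hat x)\le\sum_iW_i\,\mathbb E[(1-\zeta_i)h_i(\hat x)]=\sum_iW_i\,\mathbb E\big[\zeta_i\big(h_i(\hat x^i)-h_i(\hat x)\big)\big].$$
By smoothness and (6), the right side is at most $(\eta+\eta^2/2)\frac94\Phi\le7\eta\Delta_G(x)$. ∎

### 6.2 Proof of Theorem 2

By Markov's inequality, one draw of the digits violates (3) with probability at most $\sum_{j\ge1}3^{-j}=1/2$. We may therefore prove correctness for unconditioned digits and double the failure probability.

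Given the digits, sorting is a fixed permutation. By exchangeability, $(f_1,\dots,f_N)$ is thus independent of the digits, and we condition on these functions. Every objective in the algorithm is $\bar M$-smooth, because $\sum_iW_i\le t^J\le N$ and $\lambda_j\le113$. Also, $\nu_j\ge112/N$.

Define the *ideal run* as follows. Each call executes its body and obtains an unrounded result $\tilde x$, but passes to its parent the rounding of the exact minimizer of its objective. In this run, what a call passes up depends only on its input and its shift. By induction along the execution, the input of a call at level $j$ is a function of the shifts and the first $j$ digits of the labels.

**Lemma 8.** *In the ideal run, every call with input $(G,x)$ satisfies $\mathbb E[\Delta_G(\tilde x)\mid G,x]\le4^{-q}\Delta_G(x)$.*

*Proof.* At level $J$ this holds by construction.

Consider step $s$ of Correct at level $j$. Condition on the shifts, the first $j$ digits, and all values $\min\{\omega_{i,j+1},s\}$. These determine $G$ and $\zeta^{j,1},\dots,\zeta^{j,s-1}$, and hence $x_{s-1}$. Under this conditioning the $\zeta_i^{j,s}$ are independent with mean one, and $W_i\zeta_i^{j,s}\le t^{j+1}/N\le\lambda_{j+1}/112$. The point $x_s$ is within $\theta\|\nabla G(x_{s-1})\|$ of the minimizer of $\hat G_s$. By Proposition 1 and (5), the conditional expectation of $\Delta_G(x_s)$ is at most
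$$\Big(\frac{14}{112}+2\bar M^2\theta^2\Big)\Delta_G(x_{s-1})\le\frac14\Delta_G(x_{s-1}).$$

Now consider Accelerate at level $j<J$. Write $\nu=\nu_j$ and $g=\nabla G(x_{k+1})$. The proximal objective has gradient $\nabla G(y_k)$ at $y_k$, and $x_{k+1}$ is within $\theta\|\nabla G(y_k)\|$ of its minimizer. Therefore
$$\|g+\nu(x_{k+1}-y_k)\|\le\bar M\theta\|\nabla G(y_k)\|\le\nu(\bar M^{-1}-\theta)\|\nabla G(y_k)\|\le\nu\|x_{k+1}-y_k\|.$$
Squaring gives $g^T(x_{k+1}-y_k)\le-\|g\|^2/(2\nu)$. Let $x^*$ minimize $G$, and set
$$A_k=\frac{k(k+1)}{4\nu},\qquad P_k=A_k\Delta_G(x_k)+\frac12\|u_k-x^*\|^2.$$
Convexity at $x_{k+1}$ and the updates give
$$P_{k+1}-P_k\le A_{k+1}\,g^T(x_{k+1}-y_k)+\frac{(k+1)^2}{8\nu^2}\|g\|^2\le0.$$
It follows that $\Delta_G(x_{T_j})\le4\nu\Delta_G(x_0)/(\lambda_jT_j^2)\le\Delta_G(x_0)/4$. In both routines, $q$ repetitions prove the claim. ∎

A call other than the root is *faulty* if $\tilde x$ and the exact minimizer $x^*$ have different roundings. Its own shift is independent of its input and of $\tilde x$. Given the input, Lemma 8 bounds the probability of a fault by
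$$\frac{\mathbb E\|\tilde x-x^*\|_1}{h}\le\frac{\sqrt p\;2^{-q}\|\nabla G(x)\|}{\mu h}=\frac{p\kappa2^{-q}}\theta.$$
Since $T_j\le5\sqrt{\lambda_{j+1}/\lambda_j}$, the number of calls to Accelerate at level $j$ is at most
$$a_j=(5q^2)^j\sqrt{\kappa\lambda_j}.$$
There are thus $O(N\sqrt\kappa)$ calls in total. The probability of any fault is $O(pN^4\kappa^{3/2}2^{-q})\le\epsilon/2$. If there is no fault, the actual and ideal runs agree, by induction on the order in which calls finish. The contraction of Accelerate in Lemma 8 is deterministic, so (4) follows.

We now count queries under (3). Level $j<J$ uses $O(a_{j+1})$ gradients, which is within the stated bound. At level $J$ we have $\sum_iW_i\le(3q)^J$. Each call there needs $O(q(3q)^{J/2}/\sqrt{\lambda_J})$ gradients, and multiplying by $a_J$ gives $O(q^{3J+1}\sqrt\kappa)$.

Finally, weights at level $j$ depend only on the first $j$ digits. Each group inside $U_j$ therefore splits into at most $q^j$ intervals of constant weight. The weighted gradient is a linear combination of the vectors $n\nabla L_n(w)$ at the right endpoints of these intervals. Querying them separately costs at most $q^j\sum_{l\ge j}|U_l|\le2N(3q^2/t)^j$. ∎

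### 6.3 Proof of Theorem 3

By Theorem 2, the cost of level $j<J$ in either implementation is
$$O\Big(q^2\sqrt t\,\big(3q^5/\sqrt t\big)^j\big(N+\sqrt{N\kappa}\big)\Big),\tag{7}$$
and $3q^5/\sqrt t\le1/2$. If $J$ is maximal, then $t^{J+1}>N$. In that case the query bound for $j<J$, and hence (7), also holds for $j=J$. Taking $t=36q^{10}$ and maximal $J$ proves (a).

For (b) and (c), take $t=\lceil36q^{10}\exp\sqrt{\log N\log q}\rceil$. Then $q^J\le t$ for every admissible $J$. Put $b=N/t^J$. A drop can only follow a query at a level below $J$. Hence, for some $\Gamma_0=t^{O(1)}$, there are at most $\Gamma_0\sqrt{1+\kappa/b}$ drops, and the cost is at most $\Gamma_0(N+\sqrt{N\kappa}+b\sqrt\kappa)$.

Given $r\ge2\Gamma_0$, let $b_0=\max\{1,4\Gamma_0^2\kappa/r^2\}$. If $b_0>N$, take $J=0$, which gives no drops. Otherwise take the largest $J$ with $b\ge b_0$, which gives at most $\Gamma_0+r/2\le r$ drops. In both cases $b\le\min\{N,tb_0\}$, and (b) follows.

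For (c), take maximal $J$. A level with queries of size at least $n$ has $t^j/N\le(3q)^J/n$ by (3). Summing the query bounds over these levels gives $t^{O(1)}\sqrt{1+\kappa/n}$. ∎

### 6.4 Proof of Proposition 4

We begin with two lemmas that serve both constructions. The first confines the dependence on the sample to a ball. Fix a smooth radial function $\chi$ with values in $[0,1]$ that equals $1$ for $\|w\|\le2$ and $0$ for $\|w\|\ge3$.

**Lemma 9.** *Let $h(\cdot,z)$ be convex with $h(0,z)=0$ and $\|\nabla h(0,z)\|\le1$. Suppose that its gradient is Lipschitz on $\|w\|\le3$ with a universal constant. For a universal $C_1\ge1$ and $c_1=1/(3C_1)$, the loss*
$$f(w,z)=c_1\big[\chi(w)h(w,z)+C_1(\|w\|-1)_+^2\big]$$
*is convex and $1$-smooth. It equals $c_1h$ for $\|w\|\le1$, is at least $c_1h$ for $\|w\|\le2$, and is nonnegative for $\|w\|\ge2$.*

*Proof.* Choose $C_1$ to bound both $|\chi h|$ and the Lipschitz constant of $\nabla(\chi h)$. For $\|w\|<2$, both terms are convex. The Hessian of $(\|w\|-1)_+^2$ is at most $2I$, and it is at least $I$ for $\|w\|\ge2$. Thus $\nabla f$ is Lipschitz and $0\preceq\nabla^2f\preceq I$ almost everywhere. The remaining claims are immediate. ∎

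For such losses, $R_N$ and $L$ have minimizers of norm at most $2$, so $\Delta_{R_N}(0)\le4$. We write $\bar\mu=\mu/c_1$.

The second lemma is the rotation argument of [19]. Let $v_1,\dots,v_D$ be a uniformly random orthonormal frame in a $p'$-dimensional block of coordinates, and condition on all other randomness. Put $\delta=1/(64D^{3/2})$. A point $w$ is *blind at $k$* if $\|w\|\ge3$, or if $|v_l^Tw|\le\delta/3$ for all $l>k$. A *counter* is a nondecreasing sequence $k_s\le D$ with $k_0=0$, in which $k_s$ is determined by $k_{s-1}$ and query $s$.

**Lemma 10.** *Suppose that, whenever query $s$ is blind at $k_{s-1}$, its answer is a specified function of the query and $v_1,\dots,v_{k_s}$. Let $p'\ge D+C\delta^{-2}\log(2SD)$. With probability at least $0.95$, every query $s$ is blind at $k_{s-1}$, and the output is blind at the final counter value.*

*Proof.* Simulate the method by answering every query with the specified function, and treat the output as one more query. The event $k_{s-1}=k$, and query $s$ on that event, depend only on $v_1,\dots,v_k$. Given these vectors, each later $v_l$ is uniform on the unit sphere of their orthogonal complement. For $\|w\|<3$, concentration on the sphere gives
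$$\Pr(|v_l^Tw|>\delta/3)\le2e^{-(p'-D)\delta^2/162}.$$
A union bound proves the claim for the simulation. When all simulated queries are blind, the actual run agrees with the simulation. ∎

**Construction.** By Hoeffding's inequality, for a universal $c_2>0$ there is a set $\mathcal A\subset\{\pm d^{-1/2}\}^d$ of $K=\lfloor e^{c_2d}\rfloor$ vectors whose pairwise inner products are at most $1/4608$ in absolute value. Take $d=\lceil C\log(2S)\rceil$. For $\|x\|\le3$,
$$\#\{a\in\mathcal A:a^Tx>1/16\}\le4608.\tag{8}$$
Indeed, summing $k$ such vectors gives $k/16\le3\sqrt{k+k^2/4608}$.

Choose $a^*\in\mathcal A$ uniformly. A sample $z\in\{\pm d^{-1/2}\}^d$ has independent coordinates and mean $a^*/\sqrt m$. Let $D=\lfloor1/(4\sqrt{\bar\mu})\rfloor$. The variable $w$ consists of $x\in\mathbb R^d$ and one block of dimension $p'$ for each $a\in\mathcal A$. Each block has an independent random frame $v_{a,1},\dots,v_{a,D}$. Put
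$$x_{a,0}=\frac{a^Tx-1/8}{\sqrt D},\qquad x_{a,k}=v_{a,k}^Tw,\qquad\phi(s)=\frac12s_+^2,$$
$$h(w,z)=-\bar\mu\sqrt m\,z^Tx+\sum_{a\in\mathcal A}\sum_{k=1}^D\phi(x_{a,k-1}-x_{a,k}-\delta).$$
We call the summands *links*.

Links with $k\ge2$ contribute at most $4I$ to the Hessian. A first link is active only if $a^Tx>1/16$ or $x_{a,1}<-1/(16\sqrt D)$. For $\|w\|\le3$, at most $4608+2304D$ first links are therefore active. They contribute at most $2+2(4608+2304D)/D=O(1)$ to the norm of the Hessian. Also $\bar\mu\sqrt m\le1$. Lemma 9 thus defines an admissible loss, and
$$\mathbb E\sup|L-L_n|\le3\mu\sqrt m\;\mathbb E\Big\|\frac1n\sum_{i\le n}z_i-\mathbb Ez\Big\|\le3\mu\sqrt{m/n}.$$

**Success requires the last coordinate.** Take $x=a^*/2$ and $x_{a^*,k}=1/(2\sqrt D)$ for $k\ge1$, with all other components zero. All links vanish and $\|w\|^2=1/2$. Hence $L(w)+\frac\mu2\|w\|^2=-\mu/4$.

Suppose instead that $|x_{a^*,D}|\le\delta/3$. Apply $\phi(s)\ge ys-y^2/2$ with $y=\bar\mu\sqrt D$ to the links of $a^*$. The sum telescopes to give
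$$\mathbb E_zh(w,z)\ge-\bar\mu\Big(\frac18+2D^{3/2}\delta+\frac{\bar\mu D^2}2\Big)\ge-\frac{3\bar\mu}{16}.$$
By Lemma 9, $L\ge-3\mu/16$ at these points and at all points with $\|w\|\ge2$. By Markov's inequality, $\sup|L-L_N|\le\mu/64$ with probability at least $0.9$. On this event none of these points is a successful output.

**Small samples do not identify $a^*$.** Let $n_0=\lfloor c_2m/2\rfloor$, and condition on the frames and the method's coins. The queries up to and including the first one of size greater than $n_0$ are functions of $z_1,\dots,z_{n_0}$. List every $a$ for which one of these queries has $\|w\|<3$ and $a^Tx>1/16$. By (8), the list has at most $4608S$ elements.

For each value of $a^*$, the likelihood ratio of these samples with respect to unbiased signs has second moment $(1+1/m)^{n_0d}\le e^{c_2d/2}$. Cauchy–Schwarz, applied jointly over $a^*$ and the samples, gives
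$$\Pr(a^*\text{ is listed})\le\sqrt{4608\,S\,e^{c_2d/2}/K}\le0.05.$$

Now apply Lemma 10 to the frame of $a^*$. Keep the counter at zero until a query has $\|w\|<3$ and $a^{*T}x>1/16$. Increase it by one at that query and at each later query, up to $D$. At a blind query with $\|w\|<3$, all links of $a^*$ beyond the updated counter vanish in a neighborhood. Queries with $\|w\|\ge3$ do not involve the frame. The hypothesis of the lemma therefore holds.

With probability at least $0.8$, all three events above occur. Success then requires the counter to reach $D=\Omega(\sqrt\kappa)$, and the counter starts only after a query of size greater than $n_0$. ∎

### 6.5 Proof of Proposition 5

**Construction.** Let $\ell=\lceil\sqrt m\rceil$, $T=\lfloor1/(10\sqrt{\bar\mu m})\rfloor\ge1$ and $D=T(\ell+1)$. Let $x_0$ be the first coordinate of $w$, and let $x_k=v_k^Tw$ for a random frame in the other $p'$ coordinates. Link $k\in\{1,\dots,D\}$ is a *gate* if $k\equiv1\pmod{\ell+1}$. Set
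$$\sigma_k=\begin{cases}\frac1{4T},&k\equiv0,1\pmod{\ell+1},\\[2pt]\frac1{4T\ell},&\text{otherwise},\end{cases}\qquad g_k=\begin{cases}\frac1{4T},&k\text{ a gate},\\[2pt]\frac1{4T\ell},&\text{otherwise},\end{cases}\qquad u_k=\frac{x_k}{\sqrt{\sigma_k}}.$$
Then $\sum_{k=0}^D\sigma_k\le1$ and $g_k\le\min\{\sigma_{k-1},\sigma_k\}$. The unequal weights allow us to place $\ell$ links after each gate while keeping order $\sqrt{\kappa/m}$ gates.

A sample $z$ has independent Bernoulli$(1/m)$ entries $z^k$ at the gates, and $z^k=1$ elsewhere. For gates, let $\phi_k(s)=\max_{0\le y\le\tau}(ys-y^2/2)$ with $\tau=4m\bar\mu\sqrt T$. For the other links, let $\phi_k=\phi$. Define
$$h(w,z)=-\bar\mu u_0+\sum_{k=1}^Dz^k\phi_k\big(\sqrt{g_k}(u_{k-1}-u_k)-\delta\big).$$
This function is convex and $4$-smooth, and $\|\nabla h(0,z)\|=2\bar\mu\sqrt T\le1$. We apply Lemma 9 to it.

The gates involve disjoint pairs of coordinates, and the value of gate $k$ is at most $\tau|x_{k-1}-x_k|$. For i.i.d. samples, Cauchy–Schwarz on $\|w\|\le3$ gives
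$$\mathbb E\sup|L-L_n|\le c_1\tau\sqrt{18}\sqrt{\frac T{mn}}\le17\mu T\sqrt{\frac mn}\le2\sqrt{\frac\mu n}.$$

Let $\hat p_k$ be the frequency of $z^k=1$ in the training set. Let $E$ be the event that $\hat p_k\ge1/(2m)$ for every gate. By Chebyshev's inequality, a given gate violates this with probability at most $4m/N\le1/2$. If $\kappa\le N$, then $\Pr(E^c)\le4Tm/N\le0.04$, and we use i.i.d. samples. If $\kappa>N$, we draw the training set conditionally on $E$, which preserves exchangeability.

**Success requires the last coordinate.** Assume $E$. The point in the span of the chain with all $u_k=1$ lies in the unit ball and has $R_N\le-\mu/2$.

Suppose instead that $|x_D|\le\delta/3$. Use $\phi_k(s)\ge y_ks-y_k^2/2$ with $y_k=\bar\mu/(\hat p_k\sqrt{g_k})$. This is valid at the gates because $y_k\le\tau$ there. Telescoping gives
$$\frac1N\sum_ih(w,z_i)\ge-\bar\mu\Big(u_D+\delta\sum_kg_k^{-1/2}\Big)-\frac{\bar\mu^2}2\sum_k\frac1{\hat p_kg_k}.$$
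The parenthesis is at most $3D^{3/2}\delta\le1/8$. The last sum is at most $8T^2m+4T^2\ell^2\le24T^2m\le0.24/\bar\mu$. Hence $R_N\ge-\mu/4$ at these points, and also at all points with $\|w\|\ge2$. None of them is a successful output.

**Counting runs.** Call a gate *late* if it is absent from the first $\lfloor m/100\rfloor$ samples. The gates are independent, so, given $E$, each fails to be late with probability at most $0.02$. By Markov's inequality, at least $T/2$ gates are late with conditional probability at least $0.96$.

Let the counter increase by one at each query, up to $D$, unless the next link is a gate absent from all the queried samples. At a blind query, the links beyond the updated counter do not affect the answer, so Lemma 10 applies. With total probability at least $3/4$, success requires the counter to reach $D$ and at least $T/2$ gates are late.

Crossing a late gate takes a query of size greater than $m/100$. The next $\ell$ queries cross the links that follow it. These runs are disjoint, and there are at least $T/2=\Omega(\sqrt{\kappa/m})$ of them. ∎

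### 6.6 Proof of Theorem 6

Since $\mathcal C(r)\le3N\sqrt\kappa$, we may assume that the cost, and hence the number of queries, is at most $S=\lceil N\sqrt\kappa\rceil$. The method succeeds with probability at least $1/2$. It therefore exhibits the query patterns of Propositions 4 and 5 with positive probability.

Proposition 4 with $m=\lfloor c_0N\rfloor$ gives cost $\Omega(N)$. If $r=0$, all subsequent queries also have size $\Omega(N)$, which gives $\Omega(N\sqrt\kappa)$.

If $\kappa\ge N$, Proposition 5 with the same $m$ gives $\Omega(\sqrt{N\kappa})$. If $\kappa<N$, this term is dominated by $N$.

For $r\ge1$, take $m=\lfloor c'\min\{N,\kappa/r^2\}\rfloor$, where $c'$ is a constant small enough that Proposition 5 gives at least $2r$ runs. At least half of the runs contain no drop after their first query. Each such run costs at least $m^{3/2}/100$, so the total is $\Omega(m\sqrt\kappa)$. If $m=0$, the last term of $\mathcal C(r)$ is $O(\sqrt\kappa)$ and is already covered. ∎

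### 6.7 Proof of Theorem 7

**Lower bounds.** Here $\kappa=N^\alpha/(c\gamma)\le N$ and $V_N<\mu/32$. In Proposition 4, take $m=\lfloor c_0N/(3c\gamma)^2\rfloor$. For $n\le N$, the two deviation bounds satisfy
$$3\mu\sqrt{m/n}\le N^{-\alpha}\sqrt{N/n}\le V_n,\qquad2\sqrt{\mu/n}\le\gamma N^{-\alpha/2}n^{-1/2}\le V_n.$$
Both families thus obey Assumption 2. The argument of Section 6.6 gives all the lower bounds.

**Direct upper bounds.** Ada AGD attains $\mathbb E\Delta_{R_N}(w)\le V_N$ without drops at cost $O(N^{1+\alpha/2})$ [11, Theorem 3]. Another $O(\sqrt\kappa)$ steps and Markov's inequality give (a).

Next, $\mathbb E\Delta_{R_N}(0)\le\Delta_L(0)+2V_N=O(1)$. Theorem 3 with $\epsilon=N^{-2}$ therefore gives (d) and the case $\alpha=1$ of (b).

**Linear cost for $\alpha<1$.** Fix $0<\beta<1-\alpha$. Take $\epsilon=N^{-2}$ and $t=\lceil N^\beta\rceil$, so that $q=O(\log N)$ and $J\le1/\beta$. Redefine $\lambda_1=\mu$. Replace the root of Algorithm 1 by $k=\lceil2/(1-\alpha-\beta)\rceil$ steps of the loop of $\mathrm{Correct}(0,R_N,0)$, without a final rounding.

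Section 6.2 applies unchanged to the calls below the root. At the root, Proposition 1 holds with $\eta=\kappa t/N$. In the ideal run, each step multiplies the expected error by at most
$$14\eta+2\bar M^{-4}=O(N^{\alpha+\beta-1}).$$
The final error is therefore at most $V_N$ with probability $1-o(1)$.

Level $0$ costs $O(kN)$. In either implementation, each level $1\le j<J$ costs $q^{O(1)}(N/t+\sqrt{N\kappa})=o(N)$, and level $J$ costs $q^{O(1)}Nt^{-J}\sqrt\kappa$. For maximal $J$, the last cost is at most $q^{O(1)}t\sqrt\kappa=o(N)$. This proves (b).

If $\alpha<2/3$, choose $\beta\in(\alpha/2,1-\alpha)$ and $J=1$. The last level again costs $o(N)$, and there are $O(k)$ drops.

**One drop for $\alpha=1/2$.** Let $b=\lceil N^{2/3}\rceil$ and $t=\lfloor N^{1/3}/\log N\rfloor$. Run $O(\sqrt\kappa\log N)$ steps of AGD on $L_b+\frac\mu2\|\cdot\|^2$. The result $x$ satisfies
$$\mathbb E\Delta_{R_N}(x)\le2\,\mathbb E\sup|L_b-L_N|+O(1/N)=O(N^{-1/3}).$$

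Give the first $b$ labels the multiplier $1$, and keep them in the first $b$ positions. Independently give each other label the multiplier $t$ with probability $1/t$, and $0$ otherwise. Place the selected labels next. By exchangeability, the multipliers are independent of the labeled losses and of $x$. Abort if more than $100N/t$ labels are selected, which has probability at most $0.01$.

Make one query of size $N$ at $x$, and form the surrogate (2) of $R_N$. It is $O(1)$-smooth and involves only the first $O(N^{2/3}\log N)$ samples. Drop to that size. In $O(\sqrt\kappa\log N)$ steps, AGD finds a point $w$ within $N^{-1}\|\nabla R_N(x)\|$ of the minimizer of the surrogate. By Proposition 1 and (5),
$$\mathbb E\big[\Delta_{R_N}(w)\,\mathbf 1_{\text{no abort}}\big]\le\Big(\frac{14\kappa t}N+\frac8{N^2}\Big)\,O(N^{-1/3})=O\Big(\frac{V_N}{\log N}\Big).$$
Markov's inequality gives the required probability. The total cost is $N+O(N^{11/12}\log^2N)$, which completes (c). ∎

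## References

[1] I. Amir, Y. Carmon, T. Koren and R. Livni. Never go full batch (in stochastic convex optimization). *NeurIPS*, 2021.

[2] V. Braglia, A. Kopaničáková and R. Krause. A multilevel approach to training. arXiv:2006.15602, 2020.

[3] H. Daneshmand, A. Lucchi and T. Hofmann. Starting small: learning with adaptive sample sizes. *ICML*, 2016.

[4] R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

[5] Y. Jin, I. Karmarkar, A. Sidford and J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[6] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[7] M. Jordan, J. Lee and Y. Yang. Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.*, 2019.

[8] N. Krejić and N. Krklec. Line search methods with variable sample size for unconstrained optimization. *J. Comput. Appl. Math.*, 2013.

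[9] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[10] F. Marini, M. Porcelli and E. Riccietti. A multilevel stochastic regularized first-order method with application to finite sum minimization. arXiv:2412.11630, 2024.

[11] A. Mokhtari and A. Ribeiro. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. arXiv:1709.00599, 2017.

[12] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

[13] S. Nash. A multigrid approach to discretized optimization problems. *Optim. Methods Softw.*, 2000.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] R. Pasupathy, P. Glynn, S. Ghosh and F. Hashemi. On sampling rates in simulation-based recursions. *SIAM J. Optim.*, 2018.

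[16] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. System Sci.*, 1999.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[18] O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[20] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[21] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
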